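# DP-SC: Differentially Private Convex Optimization at the Price of a Few Records at the Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for differentially private (DP) optimization usually scale with a bound on per-sample gradients over the whole domain. DP-C4 asked whether clipping bias and noise can instead disappear at the solution. Exact convergence is impossible in general, but we show that the price of privacy can be confined to a few records at the solution. We consider arbitrary convex Lipschitz losses on a ball in $\mathbb R^d$, with no smoothness, growth or conditioning assumption, and give two polynomial-time $(\epsilon,\delta)$-DP methods. **DP-SC** returns a point whose stationarity residual is at most a constant times the sum of the $\tilde O(\sqrt d/\epsilon)$ largest per-sample gradient norms at that point. This number of records is optimal up to logarithms when $\delta=o(1/n)$. **DP-SC⁺** turns clipping bias and noise into a reweighting of the records. For nonnegative losses, its total loss on all but $\tilde O(d^{3/2}/\epsilon)$ records is at most the non-private optimal total loss. Here $\Omega(d/\epsilon)$ exceptions are necessary when $\delta\le\epsilon/10$. All guarantees hold up to chosen tolerances. These tolerances, the Lipschitz constant and the radius enter the record counts only polylogarithmically.

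## 1 Introduction

**Background:** DP-SGD (Abadi et al., 2016) clips each per-sample gradient and adds noise proportional to the clipping threshold. A large threshold gives large noise, and a small one biases the solution (Koloskova et al., 2023). DP-C4 (Anonymous) proposes thresholds that shrink near the solution, with the aim of making both errors vanish.

Lower bounds for private mean estimation rule out exact convergence on all datasets (Bassily et al., 2014). They leave room for an error that is governed by the data near the solution. Earlier work gives three kinds of partial answers.

1. *Restricted problems.* For means and sums, quantile thresholds give instance-dependent error (Amin et al., 2019; Huang et al., 2021). For homogeneous linear feasibility with positive margin, efficient algorithms violate $\mathrm{poly}(d)/\epsilon$ constraints (Kaplan et al., 2025), improved to $\tilde O(d^2/\epsilon)$ by Ene et al. (2025). Chu & Zhang (2026) study symmetric cone programs.
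2. *Structural assumptions.* Faster rates are known under growth (Asi et al., 2021), and under interpolation with smoothness and growth (Asi et al., 2022). Heavy-tailed analyses use moments of per-sample Lipschitz constants, still taken over the whole domain (Das et al., 2023; Asi et al., 2024; Lowy, 2026).
3. *General mechanisms.* Inverse sensitivity adapts to the instance (Asi & Duchi, 2020), but is not known to be efficient for general convex losses.

This leaves the following question:

*Can an efficient private optimizer, on every convex problem, pay only for the behavior of a few records at the solution?*

**Our Contributions:** The answer is yes for convex Lipschitz empirical risk on a ball, up to tolerances that cost only logarithmic factors.

- **DP-SC.** The output is stationary up to the $\tilde O(\sqrt d/\epsilon)$ largest gradients at the output (Theorem 1). For smooth losses with quadratic growth and enough records, the error is governed by the gradients at the true minimizer (Theorem 2).
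- **Private gradients without additive noise.** Any $T$ adaptive gradient queries can be answered, up to tolerance, by exact gradients of reweighted risks. Each answer removes total weight $\tilde O(d\sqrt T/\epsilon)$ (Theorem 4).
- **DP-SC⁺.** For nonnegative convex losses, the private model's total loss is at most the optimal total loss once $\tilde O(d^{3/2}/\epsilon)$ records are set aside (Theorem 5).
- **Lower bounds.** For small $\delta$, the record counts of Theorem 1, and of Theorem 4 with $T=1$, are optimal up to logarithms. For Theorem 5 we prove only $\Omega(d/\epsilon)$, so a factor $\sqrt d$ remains open (Theorem 6).

## 2 Preliminaries

### 2.1 Problem Setup and Assumptions

**Problem Setup:** A dataset consists of $n\ge2$ losses. On the ball $\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$ we minimize
$$F(x)=\sum_{i=1}^n f_i(x),\qquad f=F/n .$$
We write $x^\star$ for a minimizer, $\Pi$ for projection onto $\mathcal X$, and $N_{\mathcal X}(x)$ for the normal cone. For nonnegative numbers $a_i$, $\mathrm{Top}_k(a_i)$ is the sum of the $k$ largest.

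**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz.

Every finite convex function agrees near $\mathcal X$ with a Lipschitz one, and a crude bound $G$ suffices. We fix tolerances $\rho\in(0,R]$ and $\tau\in(0,G]$, and parameters $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1/e]$. The notation $\tilde O$ hides factors polylogarithmic in $n,d,1/\epsilon,1/\delta,1/\beta,R/\rho,G/\tau$ and the number of queries.

Algorithms use real arithmetic, random samples, and value and subgradient oracles. We treat convex subproblems as solved exactly. The ellipsoid method solves them to exponentially small error in polynomial time, and such errors change only constants.

**Definition 1** (Differential privacy; Dwork et al., 2006). *Two distributions are $(\epsilon,\delta)$-close if, for every event, each assigns at most $e^\epsilon$ times the probability assigned by the other, plus $\delta$. An algorithm is $(\epsilon,\delta)$-DP if its output distributions are $(\epsilon,\delta)$-close whenever one loss is replaced.*

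**Definition 2** (Calibrated point). *A point $\hat x\in\mathcal X$ is $k$-calibrated if there are points $x_0\in\mathcal X$ and $x_1,\dots,x_n$, all within distance $\rho$ of $\hat x$, a vector $\nu\in N_{\mathcal X}(x_0)$, and subgradients $g_i\in\partial f_i(x_i)$, such that after ordering $\|g_1\|\ge\dots\ge\|g_n\|$,*
$$\Big\|\nu+\sum_{i>3k}g_i\Big\|\le20k\max\{\|g_k\|,\tau\}.\tag{1}$$
*We set $g_i=0$ for $i>n$.*

Thus the $3k$ largest gradients are set aside, and the rest balance up to $O(k)$ copies of the $k$-th largest. In particular,
$$\Big\|\nu+\sum_{i=1}^n g_i\Big\|\le23\,\mathrm{Top}_k(\|g_i\|)+20k\tau.\tag{2}$$

### 2.2 DP-SGD and DP-C4

**DP-SGD:** The threshold is fixed in advance, or tracks a private quantile of the current gradient norms (Andrew et al., 2021).

**DP-C4:** The anchor threshold is proportional to the norm of the *mean* gradient, so it vanishes at a stationary point. The privacy proof holds thresholds fixed across neighboring datasets, although they are computed from the data. This step is invalid, because the mean gradient can be zero on one dataset and nonzero on a neighbor. We calibrate to an order statistic of the per-sample gradients, which can be tested privately.

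## 3 Method: DP-SC

### 3.1 High-Level Idea

We seek a threshold $C$ and an approximate minimizer of the $C$-clipped risk at which roughly $k$ gradients have norm about $C$ or more. Searching over $C$ alone does not suffice. Approximate minimizers can be far apart, so the number of large gradients can jump from $0$ to $n$ at a single threshold.

We therefore also search between two such minimizers. Their midpoint may have a large gradient, so we bisect their *proximal centers*. The proximal residual is Lipschitz in the center. As a result, errors add across scales instead of multiplying.

We use two known tools: Lipschitz extension (Bassily et al., 2014; Asi et al., 2022) and recursive regularization (Allen-Zhu, 2018; Arora et al., 2023).

Let $\eta=\rho/G$. Let $g_i(x)$ be the gradient of the Moreau envelope $\min_y\{f_i(y)+\|x-y\|^2/(2\eta)\}$. It is $1/\eta$-Lipschitz and satisfies $g_i(x)\in\partial f_i(x-\eta g_i(x))$. Hence it is a subgradient at a point within $\rho$ of $x$. Define the clipped loss by
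$$f_i^C(x)=\max_{\|g\|\le C}\Big\{\langle g,x\rangle-\varphi_i(g)-\frac\eta2\|g\|^2\Big\},\qquad \varphi_i(g)=\max_{\|y\|\le2R}\{\langle g,y\rangle-f_i(y)\}.$$

**Lemma 1** (Clipped losses). *The function $f_i^C$ is convex. Its gradient has norm at most $C$ and is $1/\eta$-Lipschitz. For $x\in\mathcal X$:*

1. *If $\|g_i(x)\|\le C$, then $\nabla f_i^C(x)=g_i(x)$.*
2. *If $0<C'\le C\le G$, then $\|\nabla f_i^C(x)-\nabla f_i^{C'}(x)\|^2\le8R(C-C')/\eta$.*

### 3.2 DP-SC Algorithm

Set
$$J=\Big\lceil\log_2\frac{n^2RG}{\rho\tau}\Big\rceil,\qquad t_l=2^{-l}\frac R\tau,\qquad M=5(J+1)^2,\qquad\sigma=\frac{\sqrt{8M\log(1/\delta)}}{\epsilon},$$
$$s=1+\sigma\big(\sqrt d+\sqrt{2\log(M/\beta)}\big),\qquad k=\lceil1+8sJ\rceil .$$
The proximal map and the half step at level $l$ are
$$P_l^C(z)=\arg\min_{x\in\mathcal X}\Big\{\sum_if_i^C(x)+\frac{\|x-z\|^2}{2t_l}\Big\},\qquad T_l^C(z)=\frac{z+P_l^C(z)}2 .$$

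**Algorithm 1** Probe$(C,l,z)$

1. Set $z_l=z$. For $j=l,\dots,J-1$, release $z_{j+1}=T_j^C(z_j)+\mathcal N(0,\sigma^2C^2t_j^2I)$.
2. Let $x=\Pi(z_J)$. Release $\#\{i:\|g_i(x)\|>C\}+\mathcal N(0,\sigma^2)$.
3. Return the *chain* $(z_l,\dots,z_J)$ with *endpoint* $x$. Label it *low* if the released count is at most $2k$, and *high* otherwise.

**Algorithm 2** DP-SC

1. If $3k\ge n$, return $0$.
2. Set $b\leftarrow\mathrm{Probe}(\tau,0,0)$. If $b$ is low, return its endpoint.
3. Set $a\leftarrow\mathrm{Probe}(G,0,0)$, $C\leftarrow G$ and $C'\leftarrow\tau$.
4. While $C-C'>\eta\tau^2/(8Rn^2)$, let $C''=(C+C')/2$ and $c\leftarrow\mathrm{Probe}(C'',0,0)$. If $c$ is low, set $(a,C)\leftarrow(c,C'')$. Otherwise set $(b,C')\leftarrow(c,C'')$.
5. For $l=1,\dots,J$, do the following three times. Let $c\leftarrow\mathrm{Probe}(C,l,(a_l+b_l)/2)$. Replace $a$ by $c$ if $c$ is low, and $b$ by $c$ otherwise.
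6. Return the endpoint of $a$.

### 3.3 Solution-Calibrated Property of DP-SC

**Theorem 1** (Calibration). *Under Assumption 1, DP-SC runs in polynomial time and, with probability at least $1-\beta$, returns a $k$-calibrated point, where*
$$k=O\Big(\frac{J^2\sqrt{(d+\log(J/\beta))\log(1/\delta)}}{\epsilon}\Big)=\tilde O\Big(\frac{\sqrt d}{\epsilon}\Big).$$

Gradients encountered on the way to the output affect the guarantee only through $\log G$.

### 3.4 Convergence Analysis

Let $G_i(x)$ be the largest subgradient norm of $f_i$ within distance $\rho$ of $x$.

**Theorem 2** (Error at the solution). *Suppose Assumption 1 holds, $3k<n$, and $\hat x$ is $k$-calibrated.*

*(i) Without further assumptions,*
$$f(\hat x)-f(x^\star)\le\frac{46R}{n}\mathrm{Top}_k(G_i(\hat x))+40R\tau+3G\rho .$$

*(ii) Suppose each $f_i$ is $L$-smooth on the ball of radius $2R$, and $f(x)-f(x^\star)\ge\frac\mu2\|x-x^\star\|^2$ on $\mathcal X$. If $\rho\le\tau/L$ and $n\ge92kL/\mu$, then*
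$$\|\hat x-x^\star\|\le\frac{92}{\mu n}\mathrm{Top}_k(\|\nabla f_i(x^\star)\|)+\frac{272\tau}{\mu}+\rho .$$

If the per-sample gradients vanish at $x^\star$, only the tolerances remain in (ii). In general, Hölder's inequality gives
$$\frac1n\mathrm{Top}_k(\|\nabla f_i(x^\star)\|)\le\Big(\frac kn\Big)^{1-1/p}\Big(\frac1n\sum_i\|\nabla f_i(x^\star)\|^p\Big)^{1/p}\quad\text{for every }p\ge1.$$
So in the setting of (ii), one run gives the heavy-tailed rate for every moment order, with the moment measured at $x^\star$ alone. The algorithm is not told $\mu$, $p$ or the moment.

### 3.5 Privacy Analysis

**Theorem 3** (Privacy). *Under Assumption 1, the entire transcript of DP-SC is $(\epsilon,\delta)$-DP.*

## 4 DP-SC⁺: Replacing Noise by Reweighting

On an ill-conditioned problem, a small gradient need not mean a small loss. To handle such problems, we let the noise take the shape of the gradients themselves.

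**Theorem 4** (Reweighting oracle). *Suppose $T$ queries are chosen adaptively from earlier answers. At each query, record $i$ supplies a vector $v_i$ with $\|v_i\|\le G$, determined by that record and the query. There is a polynomial-time $(\epsilon,\delta)$-DP mechanism such that, with probability at least $1-\beta$, every answer has the form*
$$\hat g=\sum_iw_iv_i+e,\qquad w\in[0,1]^n,\qquad\sum_i(1-w_i)=\tilde O\Big(\frac{d\sqrt T}{\epsilon}\Big),\qquad\|e\|\le\tau .$$

The weights vary with the query and are not released. Convexity is not needed. The closest results are the covariance-aware mean estimators of Brown et al. (2023) and Kuditipudi et al. (2023). Their accuracy guarantees require well-concentrated data, whereas Theorem 4 applies to every dataset.

DP-SC⁺ runs a cutting-plane method on this oracle and privately selects one queried point. Define
$$\omega_k=\sup_{x\in\mathcal X}\Big\{4\,\mathrm{Top}_k\big(|f_i(x)-f_i(x^\star)|\big)-\big(F(x)-F(x^\star)\big)\Big\}\ge0 .$$
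This measures how suboptimal $x^\star$ can become when $k$ record weights change by at most $4$ each. It is invariant under affine changes of coordinates.

**Theorem 5** (Loss guarantees). *Under Assumption 1, there is $k=\tilde O(d^{3/2}/\epsilon)$ for which DP-SC⁺ is $(\epsilon,\delta)$-DP and runs in polynomial time. Depending on its selection rule, it achieves (a) or (b) with probability at least $1-\beta$.*

*(a) If the losses are nonnegative on $\mathcal X$, there is a set $S$ of at most $k$ records such that*
$$\sum_{i\notin S}f_i(\hat x)\le\min_{x\in\mathcal X}\sum_{i=1}^nf_i(x)+\tau R .$$

*(b) For losses of any sign, $F(\hat x)-F(x^\star)\le3\omega_k+\tau R$.*

For an example of (a), let $f_i$ be the distance to a closed convex set, and suppose the sets share a point of $\mathcal X$. Then $\hat x$ is within $\tau R$ of all but $\tilde O(d^{3/2}/\epsilon)$ of them.

For an example of (b), take $f_i(x)=\frac12(\langle a_i,x\rangle-y_i)^2$ on $\mathcal X$. Suppose $x^\star$ is interior, $H=\sum_ia_ia_i^\top$ is invertible, and $a_i^\top H^{-1}a_i\le1/(8k)$ for all $i$. Put $\Gamma=\mathrm{Top}_k(\|\nabla f_i(x^\star)\|_{H^{-1}})$. With $u=\|x-x^\star\|_H$, the expression in the supremum is at most $4\Gamma u-u^2/4$. Hence $\omega_k\le16\Gamma^2$, whatever the condition number of $H$.

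## 5 Lower Bounds

**Theorem 6** (Necessary number of records).

*(i) Let $\delta=o(1/n)$, $R=2$, $G=5$ and $\rho=\tau=1/n$. An $(\epsilon,\delta)$-DP algorithm that returns a $k$-calibrated point with probability $0.9$ on every dataset requires $k=\Omega(\min\{n,\sqrt d/\epsilon\})$.*

*(ii) Let $\delta\le\epsilon/10$, $n\ge d/\epsilon$, $R=\sqrt d$, $G=1$ and $\tau<1/(2\sqrt d)$. An $(\epsilon,\delta)$-DP algorithm that achieves the guarantee of Theorem 5(a) with probability $0.9$ on every dataset requires $k\ge d/(80\epsilon)$. The same bound holds for the removed weight in Theorem 4, even when $T=1$.*

## 6 Conclusion

For convex Lipschitz empirical risk, the error caused by privacy can be charged to a few records at the solution. For stationarity, the number needed is $\sqrt d/\epsilon$ up to logarithms. For matching the optimal nonnegative loss in polynomial time, it lies between $d/\epsilon$ and $\tilde O(d^{3/2}/\epsilon)$. We have not optimized running times, and our optimization guarantees do not cover nonconvex losses.

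## References

M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

K. Amin, A. Kulesza, A. Muñoz, S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. *ICML*, 2019.

G. Andrew, O. Thakkar, B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. *NeurIPS*, 2021.

Anonymous. DP-C4: Eliminating solution bias in differentially private optimization via coupled clipping with adaptive thresholds. Manuscript under review.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. arXiv:2108.02391, 2021.

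H. Asi, K. Chadha, G. Cheng, J. Duchi. Private optimization in the interpolation regime: Faster rates and hardness results. arXiv:2210.17070, 2022.

H. Asi, D. Liu, K. Tian. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. *NeurIPS*, 2024.

R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*, 2023.

M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

D. Chu, R. Zhang. Row-private symmetric cone programming: Scale-efficient algorithm and lower bound. arXiv:2611.40177, 2026.

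M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

R. Das, S. Kale, Z. Xu, T. Zhang, S. Sanghavi. Beyond uniform Lipschitz condition in differentially private optimization. *ICML*, 2023.

C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving linear programs with differential privacy. 2025.

J. Fang, W. Dong, K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.

Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. arXiv:2106.00463, 2021.

H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. *STOC*, 2025.

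A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. arXiv:2305.01588, 2023.

R. Kuditipudi, J. Duchi, S. Haque. A pretty fast algorithm for adaptive private mean estimation. *COLT*, 2023.

A. Lowy. Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.

F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*, 1996.

## A Details of DP-SC⁺

The oracle builds a noise covariance $\Sigma$ that it never releases. It releases a few Gaussian probes, from which each record estimates its own size relative to $\Sigma$. A large record then increases its contribution to $\Sigma$, as long as its leverage stays small.

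Estimating leverage by random projection is due to Spielman & Srivastava (2011). Controlling leverage by reweighting appears in Cohen et al. (2015). Privacy of Gaussian samples with data-dependent covariance goes back to Blocki et al. (2012).

For a sufficiently small absolute constant $c>0$, set
$$B=\sqrt{2\log\frac{4T(n+d)}\beta},\qquad\tau_0=\frac{\tau}{B\sqrt{nd}},\qquad\Lambda=\Big\lceil2\log_2\frac{nG}{\tau_0}\Big\rceil,\qquad q=\Big\lceil16\log\frac{400nT\Lambda}{\delta\beta}\Big\rceil,$$
$$M'=T(2\Lambda q+1),\qquad\gamma=\frac{c\,\epsilon}{B\sqrt{M'}\log^{3/2}(M'/\delta)},\qquad\theta=2B\gamma\le\frac12,\qquad k_0=\Big\lceil\frac{34\Lambda d}{\gamma}\Big\rceil .$$
Then $k_0=\tilde O(d\sqrt T/\epsilon)$. If $k_0\ge n$, the oracle answers $0$. We may therefore assume $\gamma\ge1/n$.

**Algorithm 3** One call to the reweighting oracle

1. Mark every record *active*. Set $\lambda_i=\gamma\tau_0^2/G^2$ and $\hat h_i=G/\tau_0$.
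2. Repeat $2\Lambda$ times:
   - Form $\Sigma=\tau_0^2I+\sum_i\lambda_iv_iv_i^\top$. Release independent $y_1,\dots,y_q\sim\mathcal N(0,\Sigma^{-1})$.
   - For each active $i$, set $\hat h_i\leftarrow\min\{\hat h_i,\ (\frac2q\sum_j\langle v_i,y_j\rangle^2)^{1/2}\}$.
   - For each active $i$, *retire* it if $\hat h_i\le\theta$. Otherwise double $\lambda_i$ if $2\lambda_i\hat h_i^2\le\gamma$.
3. Let $u_i=B\lambda_i\hat h_i$. Set $m_i=u_i$ for active records and $m_i=1-u_i$ for retired records.
4. Form $\Sigma$ from the final $\lambda_i$. Release $\hat g\sim\mathcal N(\sum_im_iv_i,\Sigma)$.

**Cutting planes.** We use the following guarantee of Vaidya (1996). For $0<r<R$, a polynomial-time procedure queries $T=O(d\log(2dR/r))$ points $x_t\in\mathcal X$ and receives arbitrary vectors $\hat g_t$. At the end, every ball of radius $r$ inside $\mathcal X$ contains a point $u$ with $\langle\hat g_t,x_t-u\rangle\le0$ for some $t$.

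**Selection.** The next lemma is a version of the shifted inverse mechanism (Fang et al., 2022).

**Lemma 2** (Private selection). *Let $\Phi_t(j;D)\in[-V,V]$, for $t\le T$ and $0\le j\le2m$, be nonincreasing in $j$. Suppose $\Phi_t(j+1;D')\le\Phi_t(j;D)$ for all neighboring datasets. Let $\Delta>0$ and $m\ge(c'/\epsilon)\log(T(V/\Delta+2)/\beta)$, for a large absolute constant $c'$. Then an efficient $(\epsilon,0)$-DP rule selects $\hat t$ such that, with probability at least $1-\beta$,*
$$\Phi_{\hat t}(2m)\le\min_t\Phi_t(0)+\Delta .$$

**Algorithm 4** DP-SC⁺

1. Run the cutting-plane procedure with $r=\tau R/(24nG)$. Answer with Algorithm 3, using subgradients $v_i\in\partial f_i(x_t)$ and parameters $(\epsilon/2,\delta,\beta/2,\tau/24)$.
2. Select a queried point by Lemma 2, with parameters $(\epsilon/2,\beta/2)$, $V=2nGR$ and $\Delta=\tau R/6$. The scores $\Phi$ are given in Appendix B.6.

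## B Proofs of Convergence Analysis

### B.1 Proof of Lemma 1

The function being maximized, call it $\Psi(g)$, is $\eta$-strongly concave. By conjugate duality, $f_i^C$ is convex and $1/\eta$-smooth, and its gradient is the unique maximizer.

For $x\in\mathcal X$, the point $y=x-\eta g_i(x)$ has norm at most $2R$, and $g_i(x)\in\partial f_i(y)$. Hence $y\in\partial\varphi_i(g_i(x))$. So $g_i(x)$ maximizes $\Psi$ over all of $\mathbb R^d$, which proves the first item.

On the ball of radius $G$, $\Psi$ is Lipschitz with constant $R+2R+\eta G\le4R$. Let $g$ and $g'$ be the maximizers for $C$ and $C'$. Then
$$\frac\eta2\|g-g'\|^2\le\Psi(g)-\Psi(g')\le\Psi(g)-\Psi\big((C'/C)g\big)\le4R(C-C').\qquad\square$$

### B.2 Proof of Theorem 1

If $3k\ge n$, every point is calibrated. Assume $3k<n$.

**Proximal facts.** Fix $C$ and omit it from the notation. The map $P_l$ is the resolvent of the maximal monotone operator $A=\sum_i\nabla f_i^C+N_{\mathcal X}$ with step $t_l$. Define
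$$r_l(z)=\frac{z-P_l(z)}{t_l}\in A(P_l(z)).$$
We use three facts.

- **(P1)** $P_l$ and $I-P_l$ are nonexpansive. Hence $T_l$ is nonexpansive and $r_l$ is $1/t_l$-Lipschitz.
- **(P2)** $r_{l+1}(T_lz)=r_l(z)$. Indeed, $T_lz=P_l(z)+t_{l+1}r_l(z)$ with $r_l(z)\in A(P_l(z))$.
- **(P3)** If the gradient of the convex objective changes by at most $\kappa$ on $\mathcal X$, then $P_l(z)$ changes by at most $t_l\kappa$. This follows from $1/t_l$-strong convexity.

**The good event.** Step 4 of Algorithm 2 makes at most $2J+3$ probes. The total is therefore at most $5J+5$ probes, with at most $J+1$ releases each. This bounds the number of releases by $M$ and gives polynomial running time.

By Gaussian concentration, with probability at least $1-\beta$, every noise term has norm at most $(s-1)/\sigma$ times its coordinate standard deviation. We work on this event.

Count errors are at most $s\le k$. So the endpoint of a low chain has at most $3k$ gradients above its threshold, and that of a high chain has at least $k$. The chain in Step 3 is low, because its true count is zero.

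Suppose the algorithm passes Step 2. After Step 4 we have $C'\ge C/2$. By Lemma 1, the summed gradients for $C$ and $C'$ differ by at most $\tau\le C$ on $\mathcal X$. Using (P3), every chain $z$ used in Step 5 therefore satisfies
$$\|z_{l+1}-T_l^Cz_l\|\le sCt_l\tag{3}$$
at all of its levels, including a chain generated with threshold $C'$.

**The invariant.** We claim that after level $l$ has been processed,
$$\|a_l-b_l\|\le sCt_l,\qquad\|r_l(a_l)\|\le(1+8sl)C.\tag{4}$$
At level $0$, we have $a_0=b_0=0$ and $\|r_0(0)\|\le R/t_0=\tau\le C$.

Assume (4) at level $l$. By (3) and (P1),
$$\|a_{l+1}-b_{l+1}\|\le3sCt_l=6sCt_{l+1},\qquad\|a_{l+1}-T_la_l\|\le2sCt_{l+1}.$$
Every point of the segment $[a_{l+1},b_{l+1}]$ is thus within $8sCt_{l+1}$ of $T_la_l$. By (P1) and (P2), its residual has norm at most $(1+8s(l+1))C$. The three bisections stay on this segment and divide its length by $8$. This proves (4) at level $l+1$.

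**The residual at the output.** We have $\|r_J(a_J)\|\le kC$ and $t_J\le\eta/n^2$. Let $\hat x=\Pi(a_J)$ and $x_0=P_J(a_J)$. Then
$$\|\hat x-x_0\|\le\|a_J-x_0\|\le t_JkC\le\eta C/n\le\rho .$$
Write $r_J(a_J)=\nu+\sum_i\nabla f_i^C(x_0)$ with $\nu\in N_{\mathcal X}(x_0)$. By smoothness,
$$\Big\|\nu+\sum_i\nabla f_i^C(\hat x)\Big\|\le(k+1)C .$$
Take $g_i=g_i(\hat x)$, ordered by norm. Since $a$ is low, Lemma 1 gives $\nabla f_i^C(\hat x)=g_i$ for $i>3k$. Each of the other clipped gradients has norm at most $C$. Hence
$$\Big\|\nu+\sum_{i>3k}g_i\Big\|\le(4k+1)C\le5kC.\tag{5}$$

**The threshold.** At least $k$ gradients at $\Pi(b_J)$ have norm above $C/2$. By (4), each differs from the corresponding gradient at $\hat x$ by at most $sCt_J/\eta\le sC/n^2\le C/4$. So $\|g_k\|\ge C/4$, and (5) gives (1).

Finally, suppose the algorithm stops in Step 2. Its single low chain has $C=\tau$. By (3), (P1) and (P2), its final residual is at most $(1+2sJ)C\le kC$. The derivation of (5) applies and again gives (1). $\square$

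### B.3 Proof of Theorem 2

Let $D=\|x_0-x^\star\|\le2R$, and note that $\langle\nu,x_0-x^\star\rangle\ge0$.

(i) By convexity and Lipschitz continuity,
$$f_i(\hat x)-f_i(x^\star)\le G\rho+\langle g_i,x_i-x^\star\rangle\le3G\rho+\langle g_i,x_0-x^\star\rangle .$$
Average over $i$ and apply (2), using $k\le n$.

(ii) Let $\Gamma=\mathrm{Top}_k(\|\nabla f_i(x^\star)\|)/n$. Smoothness gives $\|g_i-\nabla f_i(x_0)\|\le2\tau$ and $\|g_i\|\le\|\nabla f_i(x^\star)\|+LD+2\tau$. By (2),
$$\|\nu/n+\nabla f(x_0)\|\le23\Gamma+\frac{23kL}{n}D+68\tau\le23\Gamma+\frac\mu4D+68\tau .$$
Growth and convexity give $\frac\mu2D^2\le\|\nu/n+\nabla f(x_0)\|\,D$. Thus $D\le(92\Gamma+272\tau)/\mu$, and $\|\hat x-x^\star\|\le D+\rho$. $\square$

### B.4 Proof of Theorem 4: Accuracy

Write $h_i=(v_i^\top\Sigma^{-1}v_i)^{1/2}$, and let $\ell_i=\lambda_ih_i^2$ be the leverage of record $i$. Three properties hold deterministically within a call:

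- $\sum_i\ell_i\le d$.
- $\Sigma$ only increases, so each $h_i$ only decreases.
- $\lambda_i\hat h_i^2\le\gamma$.

The quantity $\frac1q\sum_j\langle v_i,y_j\rangle^2$ has the law of $h_i^2\chi_q^2/q$. It lies in $[h_i^2/2,2h_i^2]$ except with probability $2e^{-q/16}$. By a union bound, all estimates lie in this range except with probability $\delta\beta/100$. On this event, $\hat h_i\ge h_i$ at all times, and $\hat h_i\le2h_i$ immediately after each update of $\hat h_i$.

**Few records stay active.** After any doubling, $\lambda_i\le\gamma/\theta^2$. Since $\theta\ge1/n$, a record doubles at most $\Lambda$ times.

In a round where an active record neither retires nor doubles, we have $2\lambda_i\hat h_i^2>\gamma$, so $\ell_i>\gamma/8$. At most $8d/\gamma$ records are in this situation in any round. A record that is still active at the end was in it for at least $\Lambda$ of the $2\Lambda$ rounds. Hence at most $16d/\gamma$ records stay active.

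**Retired records lose little weight.** First, $u_i\le1/2$ for every $i$. When $\lambda_i$ was last set, its estimate $\hat h'$ satisfied $\hat h'\ge\theta$ and $\lambda_i\hat h'^2\le\gamma$. So $u_i\le B\gamma/\hat h'\le1/2$.

A record that retires in the first round has $u_i\le B\gamma\theta\tau_0^2/G^2\le1/n$.

Suppose a record retires in a later round. Let primes denote values for the matrix $\Sigma$ of the preceding round. Then $\lambda_i\le2\lambda_i'$ and $h_i'>\theta/2$, so
$$u_i\le2B\theta\lambda_i'\le\frac{8B\ell_i'}{\theta}=\frac{4\ell_i'}{\gamma}.$$
Summing over the records that retire in each round, and then over rounds, gives
$$\sum_{i\text{ retired}}u_i\le1+8\Lambda d/\gamma .$$

**The noise is a reweighting.** Let $Z\sim\mathcal N(0,\Sigma)$ be the final noise. Expanding $Z=\Sigma\Sigma^{-1}Z$ gives
$$Z=e+\sum_ic_iv_i,\qquad e=\tau_0^2\Sigma^{-1}Z,\qquad c_i=\lambda_iv_i^\top\Sigma^{-1}Z .$$
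Each $c_i$ is a centered Gaussian with standard deviation $\lambda_ih_i$. Each coordinate of $e$ has standard deviation at most $\tau_0$. Except with probability $\beta/2$, all these variables, over all calls, are within $B$ standard deviations of zero. Then $|c_i|\le u_i$ and $\|e\|\le\tau$.

Set $w_i=m_i+c_i$. Active records have $w_i\in[0,2u_i]$, and retired records have $w_i\in[1-2u_i,1]$. Therefore $w\in[0,1]^n$ and
$$\sum_i(1-w_i)\le\frac{16d}{\gamma}+2+\frac{16\Lambda d}{\gamma}\le k_0 .\qquad\square$$

### B.5 Proof of Lemma 2

Let $j_t(v)$ be the least $j\le2m$ with $\Phi_t(j)\le v$, or $2m+1$ if there is none. It has sensitivity at most $1$. For $v\in\Delta\mathbb Z\cap[-V-\Delta,V+\Delta]$, give the pair $(t,v)$ the score
$$\min\Big\{m-j_t(v),\ \min_{t'}j_{t'}(v-\Delta)-m\Big\}.$$
This score also has sensitivity at most $1$. The smallest grid value $v$ with $\min_tj_t(v)\le m$ yields a pair with nonnegative score.

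With probability at least $1-\beta$, the exponential mechanism (McSherry & Talwar, 2007) therefore returns a pair $(\hat t,v)$ with score above $-m$. For this pair, $\Phi_{\hat t}(2m)\le v$ and $\min_t\Phi_t(0)>v-\Delta$.

The scores are piecewise constant in $v$, with $O(Tm)$ breakpoints, so sampling is efficient. $\square$

### B.6 Proof of Theorem 5

Let $k=k_0+2m$. Since $T=\tilde O(d)$, we have $k=\tilde O(d^{3/2}/\epsilon)$. If $k\ge n$, any fixed output satisfies both claims, so assume $k<n$. Privacy follows by composing Theorem 4 with Lemma 2, whose hypotheses we check below.

**One queried point is good.** The ball of radius $r$ centered at $(1-r/R)x^\star$ lies in $\mathcal X$, and its points are within $2r$ of $x^\star$. Some point $u$ of this ball and some query $b$ satisfy $\langle\hat g_b,x_b-u\rangle\le0$. Let $w$ be the weights for that query. Convexity and $w\ge0$ give
$$\sum_iw_i\big(f_i(x_b)-f_i(u)\big)\le\langle\hat g_b-e,x_b-u\rangle\le\tau R/12 .$$
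Replacing $u$ by $x^\star$ costs at most $2nGr=\tau R/12$. Hence
$$\sum_iw_i\big(f_i(x_b)-f_i(x^\star)\big)\le\Delta.\tag{6}$$

**Part (a).** Subtract from each loss its minimum over $\mathcal X$. Its values then lie in $[0,2GR]$. The claim for the shifted losses implies the original claim, because the subtracted minima are nonnegative.

Let $\Phi_t(j)$ be the sum of the $n-k_0-j$ smallest losses at $x_t$. By nonnegativity it is nonincreasing in $j$. Dropping the replaced record shows $\Phi_t(j+1;D')\le\Phi_t(j;D)$.

Since $w\in[0,1]^n$ removes weight at most $k_0$, inequality (6) gives
$$\Phi_b(0)\le\sum_iw_if_i(x_b)\le F(x^\star)+\Delta .$$
Lemma 2 then gives $\Phi_{\hat t}(2m)\le F(x^\star)+2\Delta$, which proves (a).

**Part (b).** For each pair $t,t'$, sort the differences $f_i(x_t)-f_i(x_{t'})$ as $a_{(1)}\le\dots\le a_{(n)}$. Define
$$W_{t,t'}(j)=\sum_{p=2m-j+1}^{n-j}a_{(p)},\qquad\Phi_t(j)=\max_{t'}W_{t,t'}(j).$$
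These are nonincreasing in $j$. Order statistics of neighboring datasets satisfy $a'_{(p)}\le a_{(p+1)}$, so Lemma 2 applies.

Let $E_t=F(x_t)-F(x^\star)\ge0$. By the definition of $\omega_k$,
$$\mathrm{Top}_k\big(|f_i(x_t)-f_i(x^\star)|\big)\le(E_t+\omega_k)/4 .$$
Together with (6), this gives $E_b\le(E_b+\omega_k)/4+\Delta$, so $E_b\le(\omega_k+4\Delta)/3$. Each $W_{t,t'}(j)$ omits $2m\le k$ terms, so it also gives
$$|W_{t,t'}(j)-(E_t-E_{t'})|\le(E_t+E_{t'}+2\omega_k)/4 .$$
Consequently
$$\tfrac34E_{\hat t}-\tfrac54E_b-\tfrac12\omega_k\le\Phi_{\hat t}(2m)\le\Phi_b(0)+\Delta\le\tfrac54E_b+\tfrac12\omega_k+\Delta .$$
Thus $E_{\hat t}\le\frac{22}9\omega_k+\frac{52}9\Delta\le3\omega_k+\tau R$. $\square$

## C Proofs of Privacy Analysis

### C.1 Proof of Theorem 3

Every threshold and center is determined by earlier releases. Given them, replacing one record changes $\sum_i\nabla f_i^C$ by at most $2C$. By (P3), $T_l^C(z)$ has sensitivity at most $Ct_l$. Each count has sensitivity $1$.

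Each of the at most $M$ releases is therefore a Gaussian mechanism with noise multiplier $\sigma$. By Bun & Steinke (2016), their adaptive composition satisfies zero-concentrated DP with parameter
$$\varrho=\frac M{2\sigma^2}=\frac{\epsilon^2}{16\log(1/\delta)}.$$
This implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP, and the first parameter is at most $\epsilon$. $\square$

### C.2 Proof of Theorem 4: Privacy

**Lemma 3** (One release). *Let $\Sigma=\Sigma_0+\lambda vv^\top$ with $\Sigma_0\succ0$ and $\lambda\ge0$, and let $h^2=v^\top\Sigma^{-1}v$. Suppose $\lambda h^2\le\theta$ and $|a|h\le\theta$, where $\theta\le1/2$. For $\delta_0\le1/e$ and any vector $z_0$, each of the following pairs is $(O(\theta\log(1/\delta_0)),\delta_0)$-close:*
$$\mathcal N(0,\Sigma^{-1})\text{ and }\mathcal N(0,\Sigma_0^{-1});\qquad\mathcal N(z_0+av,\Sigma)\text{ and }\mathcal N(z_0,\Sigma_0).$$

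*Proof.* Let $\ell=\lambda h^2$. After an affine change of variables, each pair differs in a single independent coordinate. In that coordinate, the first pair is $\mathcal N(0,1)$ and $\mathcal N(0,1/(1-\ell))$. The second is $\mathcal N(ah,1)$ and $\mathcal N(0,1-\ell)$.

In both cases the log-likelihood ratio at $z$ has absolute value $O(\theta(1+z^2))$. Under all four laws, $z^2=O(\log(1/\delta_0))$ except with probability $\delta_0$. $\square$

Fix a dataset $D$ and a record $j$. Let $D^0$ replace that record by one that always supplies the zero vector.

The state of each record is a function of that record and the released transcript. Given a transcript, all other records thus have the same states under $D$ and $D^0$. The two covariances differ by $\lambda_jv_jv_j^\top$, and the two final means differ by $m_jv_j$. Here the state of $j$ is computed from the transcript as it would be under $D$.

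Call a transcript prefix *safe* if $\hat h_j\ge h_j$ has held throughout, with $h_j$ computed under $D$. This inequality holds at the start of each call, and only an update of $\hat h_j$ can break it. The probes have variance at least $h_j^2$ along $v_j$ under both datasets. So under either dataset, an unsafe prefix occurs with probability at most $2\Lambda Te^{-q/16}\le\delta/100$.

On a safe prefix, $\lambda_jh_j^2\le\gamma\le\theta$. For the final release of a call, an active record has $m_jh_j\le B\lambda_j\hat h_j^2\le\theta$. A retired record has $m_jh_j\le\hat h_j\le\theta$. Hence Lemma 3 applies to the next release. Take $\delta_0=\delta/(20M')$ and $\epsilon_0=O(\theta\log(M'/\delta))$.

Stop both processes at the first unsafe prefix. Advanced composition (Dwork et al., 2010) shows that the stopped transcripts are close with parameters
$$\Big(\epsilon_0\sqrt{2M'\log(20/\delta)}+M'\epsilon_0(e^{\epsilon_0}-1),\ \ \delta/10\Big).$$
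The first parameter is at most $\epsilon/2$ when $c$ is small enough. Accounting for unsafe prefixes, the original transcripts are $(\epsilon/2,\delta/4)$-close.

Two datasets that differ in record $j$ share the same $D^0$. Their transcripts are therefore $(\epsilon,(1+e^{\epsilon/2})\delta/4)$-close, and hence $(\epsilon,\delta)$-close. $\square$

## D Proof of the Lower Bounds

**Theorem 6(i).** We use Lemma 5.1 of Bassily et al. (2014). For $\delta=o(1/n)$, every $(\epsilon,\delta)$-DP estimator of the mean $\bar z$ of $n$ points in $\{\pm1/\sqrt d\}^d$ has error $\Omega(\min\{1,\sqrt d/(n\epsilon)\})$, with probability at least $1/3$, on some dataset.

Let $f_i$ be the $5$-Lipschitz Huber loss that equals $\frac12\|x-z_i\|^2$ when $\|x-z_i\|\le5$. For a calibrated point we have $g_i=x_i-z_i$, so (2) gives
$$\|\nu+n(x_0-\bar z)\|=O(k).$$
Since $\langle\nu,x_0-\bar z\rangle\ge0$, it follows that $\|\hat x-\bar z\|=O(k/n)$. The claim follows.

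**Theorem 6(ii).** Let $p=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, and draw $b$ uniformly from $\{\pm1\}^d$. For each coordinate $j$, use $p$ records with loss $|x_j-b_j|$. Give all remaining records the zero loss. The optimal total loss is zero.

Suppose $k\le dp/40$. Under the guarantee of Theorem 5(a), at least $95\%$ of the coordinates keep a record outside $S$. For these, $|\hat x_j-b_j|<1/2$.

Under the guarantee of Theorem 4 with removed weight at most $k$, query the gradients at $0$. At least $95\%$ of the coordinates keep weight at least $p/2>\tau$. For these, $-\hat g_j$ has the sign of $b_j$.

In either case, we recover an expected fraction of at least $0.9\cdot0.95=0.855$ of the signs.

On the other hand, flipping $b_j$ changes $p$ records. By group privacy, the two output laws are $(1,e/10)$-close. Any guess of $b_j$ is therefore correct with probability at most $1.1e/(1+e)<0.81$. This is a contradiction, so $k>dp/40\ge d/(80\epsilon)$. $\square$
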